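# A Square-Root Law for the Number of Constraints in Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the safe linear bandit problem, a learner maximises an unknown linear reward over a convex body in $\mathbb R^d$, and is charged in every round for violating any of $U$ unknown linear constraints. The best known regret bound is $\tilde O(d\sqrt T)$, with $U$ entering only through a logarithm. We show that this bound hides a polynomial dependence on $U$. Assume bounded means and sub-Gaussian noise. On *every* polytope with $\mathrm{poly}(d)$ vertices, and for all $U$ and $T$, the minimax regret is
$$\tilde\Theta\big(\min\{T,\ d^{1/3}T^{2/3},\ \sqrt{UdT},\ d\sqrt T\}\big).$$
Given the vertices, this rate is attained by solving polynomially many linear programs. If the constraints need only hold in aggregate, the minimax regret on the same polytopes is $\tilde\Theta(\sqrt{dT})$ for $T\ge d$. Round-wise enforcement thus costs a factor $\sqrt U$ there, until $U$ reaches $\min\{d,(T/d)^{1/3}\}$.

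On an arbitrary convex body, the displayed rate holds up to factors given by Gaussian widths of the body and of its caps. On an arbitrary polytope, the regret is $\tilde\Omega(\sqrt{\min\{U,d\}\,dT})$ for all sufficiently large $T$. All lower bounds hold even when the constraints are revealed to the learner.

## 1 Introduction

In a stochastic linear bandit, a learner picks actions from a known domain $\mathcal K\subset\mathbb R^d$ and observes noisy values of a linear reward. Chen, Gangrade and Saligrama [CGS22] add $U$ unknown linear constraints, and charge each action the larger of its inefficiency and its constraint violation. Their doubly optimistic method, DOSLB, has regret $\tilde O(d\sqrt T)$ without a known safe action.

This rate is optimal on the Euclidean ball, where the unconstrained problem is already that hard. It does not tell us what the constraints cost on other domains. On a simplex, for example, the unconstrained regret is of order $\sqrt{dT}$. We ask where between $\sqrt{dT}$ and $d\sqrt T$ the safe problem lies, and how this depends on $U$.

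**Drug Cocktails.** Suppose a treatment divides a total dose among $d$ compounds, and $U$ side-effects must be controlled. If control is needed only on average over patients, we may give each patient a single compound, which is the most informative experiment. If every patient must be nearly safe, each cocktail may need about $U$ compounds. The contribution of any one compound then shrinks by a factor $U$, while $U$ compounds are tested at once. The information per patient falls by a factor $U$, which suggests a factor $\sqrt U$ in regret. We show that a loss of this order occurs on every polytope with few vertices, and that nothing worse does.

**Prior Works.** For the regret of [CGS22] on convex domains, the best bound we know of is $\tilde O(d\sqrt T)$ [CGS22; GCS24]. A sampling method attains $\tilde O(d^{3/2}\sqrt T)$ efficiently [GS25]. Both are logarithmic in $U$.

Pessimistic methods avoid all violations given a safe action and a margin, with at least the same dependence on $d$ for general convex domains [AAT19; MAAT21; HTA24]. Constraints that hold in aggregate or in expectation are studied in [BKS13; AD14; PGBJ21].

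Without constraints, a polytope with $N$ vertices admits regret $\tilde O(\sqrt{dT\log N})$ [LS20, Ch. 22]. Gaussian widths refine this bound [KJKJ20; WKJ21]. The closest lower bounds are for products of simplices [LS20, §24.3], and the $T^{2/3}$ bound for sparse bandits [HLW20]. Each concerns a specially built action set.

**Main Results.** Let
$$\Phi:=\min\{T,\ d^{1/3}T^{2/3},\ \sqrt{UdT},\ d\sqrt T\}.$$
Let $\omega$ be the Gaussian width of $\mathcal K$ in Löwner position, and $\omega^*$ the largest such width of a cap of $\mathcal K$ (§4). Both are $O(\sqrt{\log N})$ for a polytope with $N$ vertices. Under the assumptions of §2, and up to logarithmic factors, we prove the following bounds on minimax regret.

| Domain | Aggregate constraints | Round-wise constraints |
|---|---|---|
| Any polytope with $\mathrm{poly}(d)$ vertices | $\sqrt{dT}$, for $T\ge d$ | $\Phi$ |
| Any convex body | at most $\omega^*\sqrt{dT}$ | between $\Phi/\omega$ and $\omega^*\Phi$ |
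| Any polytope, $T$ large enough | | at least $\sqrt{\min\{U,d\}\,dT}$ |

On the simplex with a few constraints, the first row improves the bound of DOSLB by a factor of order $\sqrt d$. With $U\ge d$ and $T\ge d^4$, it shows that the simplex is as hard as the ball.

**Proposed SLED Algorithm.** Our method, *safe level-set design*, keeps a set of nearly safe and nearly optimal actions, cut out of $\mathcal K$ by $U+1$ halfspaces. It runs an experiment on this set and then moves it. It combines phased elimination [LS20, Ch. 22] with the level-set approach to constrained optimisation [LNN95], and needs no safe action or margin.

**Technical Novelty.** The upper bound for general bodies rests on a theorem about experimental design. Learning a linear function on a region cut out by $k$ halfspaces, using only experiments in that region, takes at most $O(k\log d)$ times as many samples as the standard design needs on the worst cap. We first choose prices for the constraints, by a market-equilibrium argument [Deb56], so that a good design on the priced cap is feasible on average. We then make each experiment feasible by averaging $O(k\log d)$ draws, as in Maurey's method [Pis81], and correcting the average exactly.

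The lower bound uses the fact that random constraints remove the long directions of a convex body [Kas77; Gor88]. We show that the remaining feasible set has little information per action, yet contains many distinct near-optimal mixtures.

## 2 Problem Setup

Throughout, $C$ and $c$ are positive absolute constants, $d\ge2$, $U\ge1$, and $\iota:=\log(2dUT)$. We write $\tilde x:=(x,1)$.

**Setting.** The known domain $\mathcal K\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. The reward and the constraints are
$$f(x)=\langle\theta,x\rangle,\qquad g_i(x)=\langle a^i,x\rangle-\alpha^i\quad(i\le U).$$
The levels $\alpha^i$ are known, while $\theta$ and the $a^i$ are not. Put $g:=\max_i g_i$. We assume that $\mathrm{OPT}:=\max\{f(x):x\in\mathcal K,\ g(x)\le0\}$ is attained, at a point $x^*$ that need not be unique.

**Play.** In round $t$ the learner picks $x_t\in\mathcal K$, and observes $f(x_t)$ and every $g_i(x_t)$, each with additive noise.

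**Regret.** The round-wise regret of [CGS22] and its aggregate counterpart are
$$\mathrm{Regret}_T:=\sum_{t\le T}\max\{\mathrm{OPT}-f(x_t),\ g(x_t)\},$$
$$\mathrm{Regret}^{\rm agg}_T:=\max\Big\{\sum_{t\le T}(\mathrm{OPT}-f(x_t)),\ \max_i\sum_{t\le T}g_i(x_t)\Big\}.$$
Every summand of $\mathrm{Regret}_T$ is nonnegative. We write $R_U(\mathcal K,T)$ and $R_U^{\rm agg}(\mathcal K,T)$ for the minimax values of the two expectations, over instances satisfying the following.

**Assumptions.**

- **Assumption 2.1** (Bounded means). On $\mathcal K$, $|f|\le1$ and $|g_i|\le2$ for all $i$.
- **Assumption 2.2** (Sub-Gaussian noise). Each noise variable is centred and 1-sub-Gaussian, conditionally on the past, the current action and the learner's random draws so far.

Assumption 2.1 is invariant under linear changes of coordinates. It follows from the Euclidean normalisation $\|x\|,\|\theta\|,\|a^i\|\le1$ of [CGS22], after lowering any vacuous level $\alpha^i>1$ to $1$. Our upper bounds therefore apply in that setting. For the lower bounds, see Theorems 4.4 and 5.2.

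## 3 Method: Experiments on Level Sets

### 3.1 Designs

For a bounded set $Q$ and a matrix $\Gamma\succeq0$, define the width
$$\mathrm{wd}(Q;\Gamma):=\mathbb E\sup_{x\in Q}|\langle\zeta,\tilde x\rangle|,\qquad\zeta\sim N(0,\Gamma).$$
It is monotone and subadditive in $\Gamma$. For a probability measure $\xi$, put $\Sigma_\xi:=\mathbb E_\xi[\tilde x\tilde x^\top]$. The *leverage* of $x$ under $\xi$ is $\tilde x^\top\Sigma_\xi^{-1}\tilde x$.

**Definition 3.1.** Let $W\ge\sqrt d$. A probability measure $\xi$ on $\mathcal K$ is a *$W$-design for $Q$* if $\Sigma_\xi$ is invertible, every support point has leverage at most $4(d+1)$, and $\mathrm{wd}(Q;\Sigma_\xi^{-1})\le W$. It is *round-wise* if it is supported on $Q$, and *aggregate* if its mean lies in $Q$.

**Lemma 3.2.** Let $\xi$ be a $W$-design for $Q$, and let $\eta\le1$. Draw $\lceil CW^2\iota/\eta^2\rceil$ actions independently from $\xi$, play them, and fit affine functions to $f$ and to each $g_i$ by least squares. With probability at least $1-T^{-2}$, every fit is within $\eta$ of its target on $Q$.

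### 3.2 The SLED algorithm

The algorithm keeps affine estimates $\hat f,\hat g_i$, with $\hat g:=\max_i\hat g_i$. It also keeps a tolerance $w$, a reward level $u$ and a depth $H$.

> **Algorithm 1 (SLED).** Start with $\hat f=\hat g_i=0$, $u=0$ and $w=H=40$. Repeat the following epoch until round $T$.
>
> 1. Let $Q=\{x\in\mathcal K:\hat g(x)\le2w,\ \hat f(x)\ge u-H\}$.
> 2. Run the experiment of Lemma 3.2 on $Q$ with $\eta=w/1000$. Replace the estimates by the new fits.
> 3. Let $v=\max\{\hat f(x):x\in\mathcal K,\ \hat g(x)\le w/2\}$, with $\max\emptyset=-\infty$.
> 4. If $v\ge u-2H$, *tighten*: set $(w,u,H)\leftarrow(w/2,\,v,\,w/2)$. Otherwise *deepen*: set $H\leftarrow2H$.

Like DOSLB, the method is optimistic about safety, so $u$ may be far above $\mathrm{OPT}$. Deepening corrects this gradually. Each step enlarges $Q$ by only a constant factor, so the last experiment remains informative about the next set.

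**Proposition 3.3.** Suppose every epoch uses a $W$-design.

1. If the designs are round-wise, then $\mathbb E\,\mathrm{Regret}_T\le CW\iota\sqrt T$.
2. If the designs are aggregate, then $\mathbb E\,\mathrm{Regret}_T^{\rm agg}\le CW\iota\sqrt T$.

Separately, given a $W$-design for $\mathcal K$ itself, exploring and then committing yields $\mathbb E\,\mathrm{Regret}_T\le C(W^2\iota)^{1/3}T^{2/3}$.

## 4 Regret Bounds for General Convex Domains

A convex body is in *Löwner position* if the ellipsoid of least volume containing it is the unit ball. Every convex body has such an affine image.

**Definition 4.1.** For a convex body $\mathcal C$, let $\omega(\mathcal C):=\mathbb E\sup_{y\in\mathcal C}|\langle\zeta,y\rangle|$, with $\zeta\sim N(0,I_d)$ and $\mathcal C$ placed in Löwner position. A *cap* of $\mathcal K$ is a convex body obtained by intersecting $\mathcal K$ with one closed halfspace. Let $\omega^*(\mathcal K)$ be the supremum of $\omega$ over all caps, including $\mathcal K$.

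Always $\sqrt{2/\pi}\le\omega\le\omega^*\le\sqrt d$. If $\mathcal K$ has $N$ vertices, then its caps have at most $N^2$, so $\omega^*\le C\sqrt{\log N}$.

**Theorem 4.2** (Designs under constraints). Let $Q=\{x\in\mathcal K:h_1(x)\le0,\dots,h_k(x)\le0\}$, where the $h_j$ are affine and some point of $\mathcal K$ satisfies all the inequalities strictly. Then $Q$ has

1. an aggregate $W$-design with $W=3\,\omega^*(\mathcal K)\sqrt d$, whatever the value of $k$;
2. a round-wise $W$-design with $W=C\,\omega^*(\mathcal K)\sqrt{kd\log(2d)}$.

Using these designs in SLED gives the upper bounds.

**Theorem 4.3.** For every convex body $\mathcal K$ and all $U,T$,
$$R_U(\mathcal K,T)\le C\,\omega^*(\mathcal K)\,\iota^{3/2}\,\Phi,\qquad R_U^{\rm agg}(\mathcal K,T)\le C\,\omega^*(\mathcal K)\,\iota\sqrt{dT}.$$

**Lower Bound.** The same function $\Phi$ bounds the regret from below.

**Theorem 4.4.** For every convex body $\mathcal K$ and all $U,T$,
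$$R_U(\mathcal K,T)\ge\frac{c\,\Phi}{\omega(\mathcal K)\log^3(2d)}.$$
This holds with standard Gaussian noise, even if the constraints and a feasible action are revealed. If $\mathcal K$ lies in the unit ball and contains a ball of radius $\rho$, it also holds under the Euclidean normalisation for $T\ge d^4/\rho^2$.

Since the constraints are revealed, this cost comes from round-wise enforcement and not from having to learn them. It also applies to methods that never violate a constraint, whose regret is their efficacy regret.

## 5 Regret Bounds for Polytopal Domains

For polytopes with few vertices the bounds meet.

**Theorem 5.1.** Let $\mathcal K$ be any polytope with $N$ vertices. For all $U,T$,
$$\frac{c\,\Phi}{\sqrt{\log N}\,\log^3(2d)}\le R_U(\mathcal K,T)\le C\iota\sqrt{\log N}\;\Phi .$$
For $T\ge d$, the same bounds hold for $R_U^{\rm agg}(\mathcal K,T)$ with $\Phi$ replaced by $\sqrt{dT}$.

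*Proof.* The round-wise bounds are Theorems 4.4 and 6.1. The aggregate upper bound is Theorem 4.3. For the aggregate lower bound, take $U=1$ in Theorem 4.4. Its instances then have only a vacuous constraint, so the two regrets agree. ∎

Up to logarithms, for $N=\mathrm{poly}(d)$ and $T\ge d$, the ratio of round-wise to aggregate regret is therefore
$$\sqrt{\min\{U,\ d,\ (T/d)^{1/3}\}}.$$
In particular, if $d\le T\le d^4$ and $U\ge(T/d)^{1/3}$, then exploring and committing is optimal up to logarithms.

For long horizons, the number of vertices drops out of the lower bound.

**Theorem 5.2.** For every polytope $\mathcal K$ there is $T_0(\mathcal K)$ such that, for all $U$ and all $T\ge T_0(\mathcal K)$,
$$R_U(\mathcal K,T)\ge\frac{c\sqrt{\min\{U,d\}\,dT}}{\log^{7/2}(2d)}.$$
This holds with revealed constraints, and also under the Euclidean normalisation if $\mathcal K$ lies in the unit ball.

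Finally, the factors $\sqrt U$ and $\sqrt{\log N}$ in the upper bound can be needed simultaneously.

**Proposition 5.3.** For integers $U,s\ge1$ and $m\ge8$, there is a polytope of dimension $d=U(sm+1)$, with $N=1+U(m+1)^s$ vertices, on which $R_U\ge\sqrt{sUdT}/64$ for all $T\ge d^6$.

Here $\log N=O(s\log d)$, so Theorem 5.1 is tight up to factors logarithmic in $d$ and $T$. The aggregate regret on this polytope is $\tilde O(\sqrt{sdT})$, so the factor $\sqrt U$ appears again.

## 6 Computationally Feasible Implementation

The proof of Theorem 4.2 uses a fixed point and does not give an efficient algorithm. For polytopes there is a direct route. Like [CGS22], we count basic solutions: the set $Q$ in SLED has at most $(N+U+1)^{U+2}$ vertices. We avoid listing them by probing $Q$ with random objectives, an idea also used in [KJKJ20].

**Theorem 6.1.** Given the $N$ vertices of $\mathcal K$, there is a randomised algorithm with $\mathbb E\,\mathrm{Regret}_T\le C\iota\sqrt{\log N}\,\Phi$. In each epoch it solves $\mathrm{poly}(d,\iota)$ linear programs of size $\mathrm{poly}(d,N,U)$. Its remaining work is sampling and linear algebra.

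## 7 Discussion

Round-wise constraints force actions to be mixtures, and mixtures are less informative experiments. On polytopes with few vertices, this determines the minimax regret for every number of constraints and every horizon, up to logarithms.

Three things are left open. For bodies of large width, our upper and lower bounds can differ by a factor $\omega\,\omega^*$. Theorem 5.2 gives no useful bound on $T_0(\mathcal K)$, and we do not know whether it extends to all convex bodies. We also do not know how to construct the designs of Theorem 4.2 efficiently on a general body.

## A Preliminaries

We use five standard facts.

**(F1)** [Joh48] A convex body $\mathcal C\subset\mathbb R^d$ in Löwner position carries a probability measure $\nu$ on at most $d(d+3)/2$ unit vectors, with mean $0$ and covariance $I/d$. We call it a *John measure*, in any coordinates. The enclosing ellipsoid of least volume is unique, and hence continuous in $\mathcal C$.

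In Löwner position $\Sigma_\nu=\mathrm{diag}(I/d,1)$. So every point of $\mathcal C$ has leverage at most $d+1$, and
$$\mathrm{wd}(\mathcal C;\Sigma_\nu^{-1})\le\min\{d+1,\ \omega(\mathcal C)\sqrt d+1\}.$$
For $d\ge2$, the last term is at most $2\omega(\mathcal C)\sqrt d$.

**(F2)** (Talagrand's comparison inequality [Ver18, §8.6].) Suppose $\mathbb Ee^{\langle\phi,e\rangle}\le e^{\phi^\top\Gamma\phi/2}$ for all $\phi$. Then with probability at least $1-\delta$, we have $\sup_{x\in Q}|\langle e,\tilde x\rangle|\le C\sqrt{\log(2/\delta)}\,\mathrm{wd}(Q;\Gamma)$.

**(F3)** [Tro15, Thm. 5.1.1] Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $B$. Then
$$\mathbb P\big(\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\mathbb ES)\big)\le De^{-\lambda_{\min}(\mathbb ES)/(8B)},\qquad\mathbb E\lambda_{\max}(S)\le2\lambda_{\max}(\mathbb ES)+B\log D.$$

**(F4)** [Ver18, Thm. 9.1.1] If $G$ is a $k\times d$ standard Gaussian matrix and $\mathcal C$ is in Löwner position, then $\mathbb E\sup_{y\in\mathcal C}\big|\|Gy\|-\sqrt k\|y\|\big|\le C\omega(\mathcal C)$.

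**(F5)** [LT91, Ch. 3] The mean of a seminorm of a centred Gaussian vector is at most $C$ times its median. For $m$ centred Gaussians of variance at most $\sigma^2$, the expected largest absolute value is at most $\sigma\sqrt{2\log(2m)}$.

**Proof of Lemma 3.2.** Let $n$ be the number of actions and $V=\sum_t\tilde x_t\tilde x_t^\top$. Apply (F3) to the matrices $\Sigma_\xi^{-1/2}\tilde x_t\tilde x_t^\top\Sigma_\xi^{-1/2}$, with $B=4(d+1)$. Since $n\ge Cd\iota$, we get $V\succeq n\Sigma_\xi/2$ with probability at least $1-T^{-2}/2$.

The actions are drawn before any of them is played. Conditionally on them, each least-squares error $V^{-1}\sum_t\tilde x_t\cdot\mathrm{noise}_t$ satisfies the hypothesis of (F2) with $\Gamma=V^{-1}$. A union bound over the $U+1$ fits gives uniform error at most $CW\sqrt{\iota/n}\le\eta$. ∎

## B Proofs of Upper Bounds

### B.1 Proof of Proposition 3.3

There are at most $T$ epochs. So with probability at least $1-1/T$, every completed experiment succeeds, and the complement contributes $O(1)$ to the expected regret. On the success event, we show that each epoch starts with $H\ge w$ and the following properties.

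- **(a)** All current estimates are within $w/20$ of the truth on $Q$.
- **(b)** Some $z\in Q$ has $g(z)\le1.05w$ and $|f(z)-u|\le w/20$.
- **(c)** $\mathrm{OPT}\le u-H+2w$.

They hold initially, when $Q=\mathcal K$. By (a) and (b), $z$ satisfies the inequalities defining $Q$ strictly. By (a) and (c), every point of $Q$ has inefficiency and violation at most $3w$.

**Extrapolation.** For a tuple of affine functions $p=(f^p,g_1^p,\dots,g_U^p)$, put
$$t_p(x):=\max\Big\{1,\ \frac{\max_ig_i^p(x)}{w},\ \frac{u-f^p(x)}{H}\Big\}.$$
Write $\hat t$ for this function at the estimates that define $Q$. For $x\in\mathcal K$, the point $y=z+(x-z)/(2\hat t(x))$ satisfies
$$\hat g(y)\le1.1w+w/2,\qquad u-\hat f(y)\le0.1w+H/2,$$
so $y\in Q$. Since $x=2\hat t y-(2\hat t-1)z$, every affine $\phi$ satisfies $|\phi(x)|\le4\hat t(x)\sup_Q|\phi|$.

If $p$ is within $w/16$ of the current estimates on $Q$, this inequality and $H\ge w$ give $|t_p-\hat t|\le\hat t/4$. Hence
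$$|\phi(x)|\le6\,t_p(x)\sup_Q|\phi|\qquad\text{for all }x\in\mathcal K.\tag{1}$$
This applies both when $p$ is the truth and when $p$ is the tuple of new fits.

**Induction step.** On the next set $Q'$, the new fits have $t_p\le2.5$ in either branch. By (1), their errors on $Q'$ are at most $15\eta\le w/40$. This proves (a).

For (b), after tightening take the maximiser defining $v$. It lies in $Q'$, so (a) applies to it. After deepening keep $z$, which lies in $Q'$ because the new fits are $\eta$-accurate at $z$.

For (c), suppose first that $\mathrm{OPT}\ge u-2H$. Then the truth has $t_p(x^*)\le2$, so the new errors at $x^*$ are at most $12\eta\le w/80$. Thus $x^*$ is feasible for the program defining $v$, and $v\ge\mathrm{OPT}-w/80$. In every case, therefore,
$$\mathrm{OPT}\le\max\{v,\ u-2H\}+w/80.\tag{2}$$
This gives (c) in both branches.

**Counting.** If an epoch deepens, then (2) and (b) give $-1\le1+w/16-2H$, so $H\le2$. Each tolerance $w\ge1/T$ is therefore used in at most $C\iota$ epochs, each of length at most $CW^2\iota/w^2$.

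Let $w_t$ be the tolerance in round $t$. For any $\varepsilon\in[1/T,1]$,
$$\sum_{t\le T}w_t\le\varepsilon T+CW^2\iota^2/\varepsilon.$$
Taking $\varepsilon=W\iota/\sqrt T$ proves the first claim, which is trivial if this value exceeds $1$.

For aggregate designs, the inefficiency and each constraint value have conditional mean at most $3w_t$ in round $t$. The Azuma–Hoeffding inequality, applied to the draws, adds only $C\sqrt{T\iota}$. This proves the second claim.

For the last claim, run Lemma 3.2 on $\mathcal K$, and then commit to a maximiser of $\hat f$ subject to $\hat g\le\eta$. On the success event, this action has inefficiency and violation at most $2\eta$. The regret is at most $CW^2\iota/\eta^2+2\eta T$, and we optimise over $\eta$. ∎

### B.2 Proof of Theorem 4.2

Write $h=(h_1,\dots,h_k)$. Choose a linear surjection $A:\mathbb R^d\to\mathbb R^{k'}$, where $k'\le\min\{k,d\}$ is the rank of the linear part of $h$, such that $h(x)$ is an affine function of $Ax$. If $k'=0$, then $Q=\mathcal K$ and (F1) suffices. Otherwise put $a(x):=(Ax,1)$.

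**Step 1: pricing the constraints.** For $\lambda$ in the probability simplex of $\mathbb R^k$, let
$$\mathcal C_\lambda:=\{x\in\mathcal K:\langle\lambda,h(x)\rangle\le0\}.$$
This is a cap containing $Q$. Strict feasibility makes it Hausdorff-continuous in $\lambda$.

Let $\nu_\lambda$ be a John measure of $\mathcal C_\lambda$. Let $\nu'_\lambda$ be a John measure of $A\mathcal C_\lambda$, with each atom lifted to a point of $\mathcal C_\lambda$. Put
$$\pi_\lambda:=\tfrac12(\nu_\lambda+\nu_\lambda'),\qquad e(\lambda):=\mathbb E_{\pi_\lambda}h.$$
The vector $e(\lambda)$ depends only on the centres of the two enclosing ellipsoids, so it is continuous. Also $\langle\lambda,e(\lambda)\rangle\le0$, because $\pi_\lambda$ is supported on $\mathcal C_\lambda$.

By Brouwer's theorem, the map $\lambda\mapsto(\lambda+e(\lambda)_+)/(1+\|e(\lambda)_+\|_1)$ has a fixed point. There $e_+=\|e_+\|_1\lambda$, so
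$$\|e_+\|_2^2=\langle e_+,e\rangle=\|e_+\|_1\langle\lambda,e\rangle\le0.$$
Fix this $\lambda$ and write $\pi=\pi_\lambda$. Its mean $b$ satisfies $h(b)\le0$, so $b\in Q$.

Since $\Sigma_\pi\succeq\Sigma_{\nu_\lambda}/2$, (F1) shows that all points of $\mathcal C_\lambda$ have leverage at most $2(d+1)$, and that
$$\mathrm{wd}(Q;\Sigma_\pi^{-1})\le3\,\omega^*(\mathcal K)\sqrt d.\tag{3}$$
This proves part 1. In the same way, the component $\nu'_\lambda$ ensures that $M:=\mathbb E_\pi[aa^\top]$ satisfies
$$a(y)^\top M^{-1}a(y)\le B:=2(k'+1)\qquad\text{for all }y\in\mathcal C_\lambda.\tag{4}$$

**Step 2: feasible averages.** Draw $Y_1,\dots,Y_n$ independently from $\pi$, with average $\bar Y$. Define
$$\psi(y):=a(y)^\top M^{-1}\big(a(\bar Y)-a(b)\big),\qquad X:=\tfrac12\bar Y+\tfrac12\,\mathbb E_{y\sim\pi}\big[(1-\psi(y))\,y\big].$$
By construction, $\mathbb E_{y\sim\pi}[\psi(y)a(y)]=a(\bar Y)-a(b)$. The last coordinate of this identity says that $\psi$ has mean zero. The other coordinates say that $AX=Ab$.

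Let $\mathcal E$ be the event that $\psi\le1$ on the support of $\pi$. On $\mathcal E$, the function $1-\psi$ is a probability density with respect to $\pi$. Then $X\in\mathcal K$ and $h(X)=h(b)$, so $X\in Q$.

Fix a support point $y$. Then $\psi(y)$ is the centred average of the variables $a(y)^\top M^{-1}a(Y_i)$. By (4), these are bounded by $B$ in absolute value and have second moment at most $B$. If $n\ge4B$, the term with $i=1$ contributes at most $1/2$. By Bernstein's inequality, the others contribute more than $1/2$ with probability at most $e^{-n/(11B)}$.

The support has at most $d(d+3)$ points. So for $n=\lceil CB\log(2d)\rceil$,
$$\mathbb P(\mathcal E^c\mid Y_1)\le\frac1{2n}\quad\text{almost surely.}\tag{5}$$

**Step 3: the information retained.** Regress $\tilde y$ on $a(y)$ under $\pi$. That is, put
$$S:=\mathbb E_\pi[\tilde y\,a(y)^\top]M^{-1},\qquad r(y):=\tilde y-Sa(y).$$
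The residual $r$ has mean zero, and its covariance is $\Sigma^\perp:=\Sigma_\pi-SMS^\top$. Substituting into the definition of $X$ gives
$$\tilde X=\tilde b+\tfrac12\bar r,\qquad\bar r:=\tfrac1n\sum_ir(Y_i).$$

For any vector $\phi$, Jensen's inequality, exchangeability and (5) give
$$\mathbb E[\langle\phi,\bar r\rangle^2\mathbf 1_{\mathcal E^c}]\le\mathbb E[\langle\phi,r(Y_1)\rangle^2\mathbf 1_{\mathcal E^c}]\le\frac{\phi^\top\Sigma^\perp\phi}{2n}.$$
As $\mathbb E[\bar r\bar r^\top]=\Sigma^\perp/n$, we obtain $\mathbb E[\bar r\bar r^\top\mathbf 1_{\mathcal E}]\succeq\Sigma^\perp/(2n)$.

Let $\xi_1$ be the law of the point that equals $X$ on $\mathcal E$ and $b$ otherwise. On $\mathcal E$ we have $\tilde X\tilde X^\top+\tilde b\tilde b^\top\succeq\bar r\bar r^\top/8$. Let $\nu_Q$ be a John measure of $Q$, and put
$$\xi:=\tfrac14\xi_1+\tfrac14\delta_b+\tfrac12\nu_Q.$$
This measure is supported on $Q$, gives leverage at most $2(d+1)$ to every point of $Q$, and satisfies
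$$\Sigma_\xi\succeq P_1:=\frac{\Sigma^\perp}{64n}+\frac{\Sigma_{\nu_Q}}2.$$

**Step 4: the missing directions.** Let $P_0:=\Sigma_\pi/(64n)+\Sigma_{\nu_Q}/2$. The difference $P_0-P_1$ is positive semidefinite, of rank at most $k'+1$. The same is therefore true of $\Delta:=P_1^{-1}-P_0^{-1}$.

Moreover $\Delta\preceq2\Sigma_{\nu_Q}^{-1}$, so $\tilde x^\top\Delta\tilde x\le2(d+1)$ on $Q$. Cauchy–Schwarz in the range of $\Delta$ gives $\mathrm{wd}(Q;\Delta)\le\sqrt{2(k'+1)(d+1)}$. By (3),
$$\mathrm{wd}(Q;\Sigma_\xi^{-1})\le\mathrm{wd}(Q;P_0^{-1})+\mathrm{wd}(Q;\Delta)\le24\,\omega^*(\mathcal K)\sqrt{nd}+\sqrt{2(k'+1)(d+1)}.$$
Since $n\le Ck\log(2d)$, part 2 follows. ∎

### B.3 Proof of Theorem 4.3

The sets used by SLED satisfy the hypothesis of Theorem 4.2 with $k=U+1$, as shown in §B.1. Together with Proposition 3.3, this gives the aggregate bound and the term $\sqrt{UdT}$.

A John measure of $Q$ is a round-wise $(d+1)$-design, which gives the term $d\sqrt T$. Exploring with a John measure of $\mathcal K$ and then committing gives the term $d^{1/3}T^{2/3}$. Every algorithm has regret at most $2T$. We run whichever method has the smallest bound. ∎

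## C Lower Bounds

### C.1 Proof of Theorem 4.4

Put $\Lambda:=\log(2d)$. Use affine coordinates $y$ in which $\mathcal K$ is in Löwner position, and let $\nu$ be its John measure.

A function $\langle\vartheta,y\rangle$ is linear in the original coordinates when it vanishes at the original origin. This is at most one linear condition on $\vartheta$. Let $\Pi$ be the orthogonal projector onto a hyperplane of vectors satisfying it.

Fix an integer $1\le k\le d$ such that $k=1$ or $2k\le U$.

**The constraints.** Let $L:=C\omega(\mathcal K)\sqrt\Lambda\ge2$. There is a $k\times d$ matrix $G$, with rows $G_j$, such that
$$\|Gy\|_\infty\le L\quad\text{and}\quad\sqrt k\,\|y\|\le\|Gy\|+L\qquad\text{on }\mathcal K,$$
and $\|Gy\|_\infty\le10\sqrt\Lambda$ on the support of $\nu$. Indeed, a standard Gaussian matrix fails each of these three requirements with probability at most $1/4$. This follows from Markov's inequality, combined respectively with Gaussian concentration, (F4) and (F5).

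Set
$$n:=\max\{1,\lfloor k/L^2\rfloor\},\qquad\beta:=50\Lambda/\sqrt n.$$
If $k\ge L^2$, impose the $2k$ constraints
$$\big(\pm\langle G_j,y\rangle-\min\{\beta,L\}\big)/L\le0.$$
All remaining constraints, and all constraints if $k<L^2$, are the constant $-1$. The point $y=0$ is feasible. We reveal the constraints to the learner.

Write $g_+:=\max\{g,0\}$, which is at most $1$. If $k\ge L^2$, then
$$\|y\|\le L/\sqrt k+\|Gy\|_\infty\le2\beta+Lg_+(y).$$
Hence
$$\|y\|^2\le8\beta^2+2L^2g_+(y)\qquad\text{on }\mathcal K.\tag{6}$$
If $k<L^2$, we simply have $\|y\|\le1\le\beta$.

**The rewards.** Draw $X_1,\dots,X_n$ independently from $\nu$, with average $\bar X$. Let the reward be $\langle\vartheta,y\rangle$, where
$$\vartheta:=\varepsilon\sum_{i\le n}\Pi X_i,\qquad\varepsilon:=c_0\Lambda^{-5/2}\min\{1/k,\ \sqrt{dn/T}\},$$
and $c_0$ is a small absolute constant. Since $\|\vartheta\|\le\varepsilon n\le1$, Assumption 2.1 holds.

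By Hoeffding's inequality and the bound on $G$ over the support of $\nu$, the point $\bar X$ is feasible except with probability $2ke^{-12.5\Lambda}\le(2d)^{-11}$.

Its reward is $\varepsilon Z$, where $Z:=n\|\Pi\bar X\|^2$. We have
$$\mathbb EZ=1-1/d\ge\tfrac12,\qquad\mathbb EZ^2\le\mathbb E(n\|\bar X\|^2)^2\le1+2/d\le2.$$
Put $\tau:=\varepsilon\min\{Z,2\}$. The inequality $\min\{Z,2\}\ge Z-Z^2/8$ gives $\mathbb E\tau\ge\varepsilon/4$.

**Truncating the learner.** Take any algorithm whose expected regret is at most $R$ on all these instances. Modify it to play $0$ from the first round in which its cumulative $g_+$ would exceed $\varepsilon T$. The modification uses only the revealed constraints.

Let $y_t$ be the modified actions and $\bar y$ their average. If $k\ge L^2$, then $L^2\varepsilon\le1/n\le\beta^2$. So in both cases, and on every sample path,
$$\|\bar y\|^2\le\frac1T\sum_t\|y_t\|^2\le r^2:=10\beta^2.\tag{7}$$

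Suppose $\bar X$ is feasible, so that $\mathrm{OPT}\ge\tau$. Before the switch, the total shortfall from $\tau$ is at most the original regret. After it, the shortfall is at most $2\varepsilon T$, and a switch occurs only if the original regret exceeds $\varepsilon T$. Thus $T(\tau-\langle\vartheta,\bar y\rangle)$ is at most three times the original regret.

If $\bar X$ is infeasible, we use $\tau-\langle\vartheta,\bar y\rangle\le\varepsilon(2+nr)$, and $(2+nr)(2d)^{-11}\le1/100$. Taking expectations,
$$\frac\varepsilon4-\mathbb E\langle\vartheta,\bar y\rangle\le\frac{3R}T+\frac\varepsilon{100}.\tag{8}$$

**The learner gains little.** Let $P$ be the joint law of $(X_1,\dots,X_n)$ and the history of the modified algorithm. Let $P^{(i)}$ be the same law when the rewards are generated by $\vartheta-\varepsilon\Pi X_i$.

Under $P^{(i)}$, the history is independent of $X_i$. By (7) and the covariance of $\nu$,
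$$\mathrm{KL}(P^{(i)}\|P)=\frac{\varepsilon^2}2\,\mathbb E^{(i)}\sum_t\langle\Pi X_i,y_t\rangle^2\le\kappa:=\frac{\varepsilon^2r^2T}{2d}.$$
For the same reason, $Z_i:=\langle\Pi X_i,\bar y\rangle$ has $\mathbb E^{(i)}Z_i=0$ and $\mathbb E^{(i)}Z_i^2\le r^2/d$.

Write the difference of the two densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Apply Cauchy–Schwarz, and use $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}$. This yields
$$\mathbb EZ_i\le\sqrt{2\kappa\,(\mathbb EZ_i^2+r^2/d)}.$$
By (7) and (F3), since $n\le d$,
$$\sum_i\mathbb EZ_i^2\le r^2\,\mathbb E\lambda_{\max}\Big(\sum_iX_iX_i^\top\Big)\le r^2(2+\log d).$$
Summing over $i$ with Cauchy–Schwarz,
$$\mathbb E\langle\vartheta,\bar y\rangle=\varepsilon\sum_i\mathbb EZ_i\le\varepsilon r\sqrt{2\kappa n(3+\log d)}\le C\varepsilon^2\Lambda^{5/2}\sqrt{\frac T{dn}}\le\frac\varepsilon{10},$$
if $c_0$ is small enough.

**Conclusion.** Now (8) gives $R\ge\varepsilon T/25$. Since $n\ge k/(2L^2)$,
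$$R\ge\frac{c}{\omega(\mathcal K)\Lambda^3}\min\{T/k,\ \sqrt{kdT}\}.$$
Choose $k=\max\{1,\lfloor\min\{U/2,\ d,\ (T/d)^{1/3}\}\rfloor\}$. The last minimum is then at least $\Phi/2$.

**Euclidean normalisation.** An affine function that oscillates by at most $2$ on $\mathcal K$ has gradient norm at most $1/\rho$. Multiply the constraints by $\rho$, which makes $\|a^i\|\le1$ and replaces $g_+$ by $g_+/\rho$ in (6).

For $T\ge d^4/\rho^2$ we have $\varepsilon\le\sqrt{dk/T}\le\rho/k$. This preserves (7) and gives $\|\theta\|\le\varepsilon n/\rho\le1$. The rest of the proof is unchanged. ∎

### C.2 Proof of Theorem 5.2

**Every polytope has a cap close to a simplex.** We use a degeneration of the kind studied in [Ben60]. Place a vertex of $\mathcal K$ at the origin for this step, and take a complete flag of faces $\{0\}=F_0\subset\dots\subset F_d$ of its tangent cone $F_d$.

Choose linear functionals $\phi_j\ge0$ on the cone that vanish there exactly on $F_{j-1}$. For a generator $v$ of an extreme ray, let $j(v)$ be the least $j$ with $v\in F_j$. Then $\phi_j(v)>0$ for $j\le j(v)$, and $\phi_j(v)=0$ for $j>j(v)$. Every value of $j(v)$ in $\{1,\dots,d\}$ occurs, so the $\phi_j$ form a coordinate system.

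Put $\phi:=\sum_jM^j\phi_j$. The set $F_d\cap\{\phi\le1\}$ is the convex hull of $0$ and the points $v/\phi(v)$. In the coordinates $(M^j\phi_j)_j$, these points tend to the basis vectors $e_{j(v)}$ as $M\to\infty$. The set therefore tends to a simplex.

A small enough homothet of it is a cap of $\mathcal K$. As $\omega$ is affinely invariant and continuous, $\mathcal K$ has a cap $\mathcal C=\mathcal K\cap\{h\le0\}$ with $\omega(\mathcal C)\le C\sqrt\Lambda$.

**Reduction to the cap.** Repeat §C.1 with $\mathcal C$ in Löwner position and
$$k=\max\{1,\lfloor\min\{(U-1)/2,\ d\}\rfloor\}\ge\min\{U,d\}/5.$$
Add the constraint $h\le0$, and divide all constraints by a constant so that they meet the required normalisation on $\mathcal K$.

Moving towards a fixed point with $h<0$ shows that each $y\in\mathcal K$ is within distance $O_{\mathcal K}(h(y)_+)$ of $\mathcal C$. So (6) becomes
$$\|y\|^2\le8\beta^2+B_{\mathcal K}\,g_+(y)\qquad\text{on }\mathcal K,$$
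with $B_{\mathcal K}$ independent of $T$.

As $T\to\infty$ we have $\varepsilon\to0$. For large $T$, therefore, (7) holds and the rewards meet the normalisation on all of $\mathcal K$. The threshold can be taken uniform over $k\le d$. The rest of §C.1 gives $R\ge c\sqrt{kdT}/(\omega(\mathcal C)\Lambda^3)$. ∎

### C.3 Proof of Proposition 5.3

Use coordinates $q_i$ and $p_{ibj}$, for $i\le U$, $b\le s$ and $j\le m$. Let
$$\mathcal K=\Big\{(q,p)\ge0:\ \sum_iq_i\le1,\ \ \sum_jp_{ibj}\le q_i\text{ for all }i,b\Big\}.$$
This is the convex hull of $0$ and $U$ products of $s$ simplices, so it has the stated number of vertices. Impose the constraints $q_i\le1/U$.

For each block $(i,b)$, draw an index $J_{ib}$ uniformly and independently. Let
$$f=\frac\varepsilon s\sum_{i,b}p_{ibJ_{ib}},\qquad\varepsilon=\frac{sU}8\sqrt{\frac mT}\le\frac1{U^2}.$$
Then $\mathrm{OPT}=\varepsilon$.

Truncate the learner as in §C.1, and let bars denote time averages. On every sample path, $\bar q_i\le2/U$ and $\sum_tq_{i,t}^2\le4T/U^2$.

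Fix a block, and let $P'$ be the law obtained by deleting its term from the reward. Under $P'$, the history is independent of $J_{ib}$. Hence
$$\mathbb E'\bar p_{ibJ_{ib}}\le\frac2{Um},\qquad\mathrm{KL}(P'\|P)\le\frac{\varepsilon^2}{2s^2}\cdot\frac{4T}{U^2m}=\frac1{32}.$$
By Pinsker's inequality,
$$\mathbb E\bar p_{ibJ_{ib}}\le\frac2U\Big(\frac1m+\frac18\Big)\le\frac1{2U}.$$
The truncated learner thus earns at most $\varepsilon/2$ per round in expectation. Its total shortfall from $\varepsilon T$ is at most twice the original regret. So $R\ge\varepsilon T/4\ge\sqrt{sUdT}/64$. ∎

## D Computationally Efficient Designs

**Proof of Theorem 6.1.** Let $Q$ be cut out of $\mathcal K$ by $k$ halfspaces, and have nonempty interior. Write its points as convex combinations of the vertices of $\mathcal K$, and add slack variables. This exhibits $Q$ as the image of a standard-form polytope with $k+1$ equations and $N+k$ variables. So $Q$ has at most $\mathcal N:=(N+k)^{k+1}$ vertices, and linear optimisation over $Q$ is a linear program of polynomial size.

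Put $D=d+1$. With $O(D^2\log D)$ such programs, we find $D$ points of $Q$ whose lifts express every $\tilde x$, $x\in Q$, with coefficients in $[-2,2]$ [AK08]. Start with $\xi$ uniform on these points, so that all leverages on $Q$ are at most $4D^2$. Then repeat the following variant of Wynn's procedure [Wyn70].

1. Draw $C\iota$ vectors $\zeta\sim N(0,\Sigma_\xi^{-1})$. For each, maximise $|\langle\zeta,\tilde x\rangle|$ over $Q$ using two linear programs. The maximiser is almost surely a vertex.
2. If one of these maximisers, or a support point of $\xi$, has leverage above $4D$, call it $x$ and set $\xi\leftarrow(1-\frac1{2D})\xi+\frac1{2D}\delta_x$. Otherwise stop.

By the matrix determinant lemma, each update multiplies $\det\Sigma_\xi$ by at least
$$\Big(1-\frac1{2D}\Big)^{D-1}\Big(1-\frac1{2D}+2\Big)\ge\frac54.$$
By the AM–GM inequality, no design on $Q$ has determinant more than $(4D)^D$ times the initial one. So there are $O(D\log D)$ updates.

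Fix a stage, and consider the vertices of leverage at most $4D$. By (F5) and Cauchy–Schwarz, the expected maximum of $|\langle\zeta,\tilde x\rangle|$ over them is at most
$$W_0:=2\sqrt D\,\min\{\sqrt{2\log(2\mathcal N)},\ \sqrt D\}.$$
This maximum is therefore at most $4W_0$ with probability at least $3/4$.

Suppose that $\mathrm{wd}(Q;\Sigma_\xi^{-1})>C_1W_0$ for a large absolute constant $C_1$. By (F5), the maximum over all of $Q$ then exceeds $4W_0$ with probability at least $1/2$. So each draw finds a vertex of leverage above $4D$ with probability at least $1/4$.

A union bound over the stages shows that, except with probability $T^{-2}$, the output is a round-wise $C_1W_0$-design. These failures add $O(1)$ to the expected regret.

For $k=U+1$ we have $W_0\le C\sqrt{d\min\{d,\ U\log N\}}$. For $Q=\mathcal K$ we have $W_0\le C\sqrt{d\log N}$. The remaining optimisation steps of both methods in Proposition 3.3 are linear programs. Running the better of the two, and using the trivial bound $2T$, gives expected regret at most $C\iota\sqrt{\log N}\,\Phi$. ∎
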